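# Adaptive Fourier Acquisition of Block-Compressible Signals at 2 ln 2 Measurements per Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a block compression code describes $x\in\mathbb R^n$ in $nr$ bits with error $\delta$, and let $d=(2\ln 2)nr$. We show that $m>d$ adaptively chosen real Fourier, DCT or Walsh–Hadamard coefficients recover $x$ with squared error arbitrarily close to $\delta^2m/(m-d)$. This holds with high probability as $n\to\infty$, for fixed sampling ratio, block size and dynamic range, if $x$ has no strong spectral line at an unknown frequency. The algorithm uses a bounded number of rounds and a soft (Gibbs) version of the encoder. The error bound extends to blocks of polylogarithmic size. There, for the DCT and Walsh–Hadamard bases and in the low-rate limit, it is optimal among algorithms making polynomially many encoder calls. For the Walsh–Hadamard basis we also show that adaptivity, the exclusion of spectral lines and, for black-box algorithms, the soft encoder are each necessary.

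## I. Introduction

In many compressed sensing (CS) systems, magnetic resonance imaging among them, the signal $x\in\mathbb R^n$ can be probed only through its coefficients in a fixed Fourier-type basis. Some of the richest models of such signals are compression codes. Building on [3], Beygi, Jalali, Maleki and Mitra [1], [2] proposed compression-based gradient descent (C-GD), which alternates gradient steps with encoding and decoding. For a code with $nr$ bits, distortion $\delta$ and a nearest-codeword encoder, they showed that about $80nr$ Gaussian measurements give an error of order $(n/m)\delta$. Their most favorable experiments use partial DCT matrices, and [2] leaves the theory for such matrices open.

Existing results do not fill this gap. Restricted isometry bounds [4], [5] concern sparse vectors, and their logarithmic factors make them vacuous at a fixed number of bits per symbol. Guarantees for general models either modulate the signal randomly before the transform [6], or depend on the coherence between the model and the basis, as in variable-density sampling [7], [8]. A low-rate block code can contain a multiple of every basis vector, so its coherence can be maximal. Denoiser-based message passing [9] and adaptive Bayesian designs [10], [11] work well on Fourier data, but their support is mainly empirical.

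This raises the following question: can a number of Fourier coefficients proportional to the size of the compressed file suffice, whatever the coherence of the code? We answer it for block codes, and hence for codecs with a bounded receptive field. Our algorithm, *soft C-GD*, lets the code choose the measurements. With $d=(2\ln2)nr$ and noise variance $\sigma^2$, it asymptotically achieves

$$\|\hat x-x\|_2^2\le\delta^2+\frac{d}{m-d}\,(\delta^2+n\sigma^2), \tag{1}$$

provided that $x$ has no strong spectral line at an unknown frequency. No probabilistic model of $x$ is assumed. Without noise, three measurements per bit bring the squared error below $2\delta^2$. Bounds of the form $(1+O(d/m))\delta^2$ were known for linear models of dimension $d$ [12]. By (1), a block code behaves like such a model. Section III shows in what sense (1) is optimal, and why we depart from the setting of [1].

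Several ideas are borrowed. The potential function is that of exponential weights [13], combined with importance sampling as in [14]. Accumulating Gaussian tilts is the mechanism of stochastic localization [15]. Measuring where plausible hypotheses disagree goes back to query by committee [16], and is used in [10], [11]. The new point is a choice of sampling law and step size whose progress does not depend on how the unknown error is spread over the frequencies.

## II. Soft Compression-based Gradient Descent

Let $a_1,\dots,a_n$ be an orthonormal basis of $\mathbb R^n$. A measurement at index $k$ returns $\langle a_k,x\rangle+z$, where $z$ is fresh independent noise with mean zero and variance $\sigma^2\ge0$.

Split $\mathbb R^n$ into nonzero orthogonal subspaces, called blocks, with projections $P_j$. A *block code* has, in each block, a finite codebook $\mathcal C_j$ with lengths satisfying $\sum_{c_j}2^{-\ell_j(c_j)}\le1$. Its codewords are the sums $c=\sum_jc_j$, with $\ell(c)=\sum_j\ell_j(c_j)$. Let $s=\delta^2+n\sigma^2>0$ be known. We assume the following.

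- **(A1)** Some codeword $\tilde x$ has $\ell(\tilde x)\le nr$ and $\|x-\tilde x\|_2\le\delta$.
- **(A2)** For some $K\ge1$, we have $\|P_ja_k\|_2^2\le K/n$ and $\|c_j\|_2^2\le Ks/n$ for all $j$, $k$ and $c_j\in\mathcal C_j$.
- **(A3)** Known numbers $\Lambda_k>0$ bound both $|\langle a_k,x\rangle|$ and the magnitude of the noise at index $k$.

Put $\bar\Lambda=\frac1n\sum_k\Lambda_k$ and $\gamma=\bar\Lambda\max_k\Lambda_k/s$.

For blocks of $L$ coordinates in a basis with entries $O(n^{-1/2})$, $K$ depends only on $L$ and the dynamic range. We will need $\gamma$ to be small. For bounded signals and noise with $s$ proportional to $n$, it suffices that the coefficients outside a known set of $o(n)$ indices are $o(\sqrt n)$. In other words, no unknown frequency may carry a constant fraction of the energy.

The *soft encoder* with input $u\in\mathbb R^n$ and parameter $\beta\ge0$ is the distribution

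$$\pi_{u,\beta}(c)\propto2^{-\ell(c)}\exp\left(-\tfrac\beta2\|c-u\|_2^2\right).$$

It is a product over blocks, and it concentrates on the nearest codewords as $\beta\to\infty$.

Fix $\epsilon\in(0,1/5)$ and let $\kappa=(1-\epsilon)/(1+\epsilon)$. Soft C-GD runs for $T$ rounds of $b$ measurements, starting from $u^0=0$ and $\beta_0=0$. Round $t=0,\dots,T-1$ is as follows.

1. Under $\pi^t=\pi_{u^t,\beta_t}$, compute the mean $x^t$, the variances $v_k=\operatorname{Var}\langle a_k,c\rangle$ and $V=\sum_kv_k$. Obtain $\bar x^t$ by clipping the $k$th coefficient of $x^t$ to $[-\Lambda_k,\Lambda_k]$, for every $k$.

2. Draw $k_1,\dots,k_b$ independently from
$$p_k=(1-\epsilon)\frac{v_k}{V}+\epsilon\,\frac{\Lambda_k+\bar\Lambda}{2n\bar\Lambda},$$
reading $v_k/V$ as $1/n$ if $V=0$. Measure $y_i$ at index $k_i$, and let $\xi_i=(y_i-\langle a_{k_i},\bar x^t\rangle)/p_{k_i}$.

3. With $\eta=\kappa/(V+s)$, set
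$$g^t=\bar x^t+\frac1b\sum_{i}\xi_ia_{k_i},\qquad \beta_{t+1}=\beta_t+b\eta,\qquad u^{t+1}=\frac{\beta_tu^t+b\eta\,g^t}{\beta_{t+1}}. \tag{2}$$

The output $\hat x$ is the $\bar x^t$ with the smallest residual $\hat E_t=\frac1b\sum_ip_{k_i}\xi_i^2$.

The vector $g^t$ is a gradient step as in C-GD, taken on new measurements and weighted so that its mean is $x$. The algorithm averages these steps, encodes the average softly, and measures where the encoder is undecided.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (A1)–(A3) and let $d=(2\ln2)nr$. Let $T\ge C_0K^6/\epsilon^3$, $m=Tb\le n$ and $d/m+5\epsilon<1$. Then, with probability at least $1-T^3\gamma n/m$,*

$$\|\hat x-x\|_2^2+n\sigma^2\le\frac{\delta^2+n\sigma^2}{1-d/m-5\epsilon}.$$

The parameter $K$ affects the number of rounds and the failure probability, but not the error bound. Its powers are large and have not been optimized, so the theorem is best read asymptotically.

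The moments in step 1 can be replaced by estimates from $n^{O(1)}$ draws of the soft encoder (Section IV-A). They can also be computed by listing each block codebook, at a cost exponential in the number of bits per block. If a block is coded by scalar quantization of an orthonormal transform followed by run-length or other finite-state coding, the forward–backward algorithm computes them in polynomial time.

To illustrate the scope of the theorem, call a codec on a cubic grid of $n$ sites *local* if it has the following form, with the dimension, alphabet, range $\lambda$ and output bound independent of $n$.

- It stores one symbol from a finite alphabet at each site.
- The reconstruction at a site is a bounded function of the symbols within distance $\lambda$.
- The symbols are coded in a fixed order. Each costs $-\log_2$ of a model probability conditioned on earlier symbols within distance $\lambda$.

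This includes wavelet coders of fixed depth and convolutional neural codecs, when their context models are local.

**Corollary 1.** *Fix a local codec, $r,D,\epsilon'>0$, $\sigma\geq 0$ and $\rho\in(2r\ln2,1]$. Let the basis have entries $O(n^{-1/2})$. Suppose that the codec describes $x$ in at most $nr$ bits with squared error at most $\delta^2=nD$, and that (A3) holds with $\gamma\to0$. Then $O(1)$ rounds, at most $\rho n$ measurements and time polynomial in $n$ give, with probability tending to one,*

$$\frac1n\|\hat x-x\|_2^2\le D+\frac{2r\ln2}{\rho-2r\ln2}\,(D+\sigma^2)+\epsilon'.$$

## III. Converse Results

In this section $\sigma=0$ and $n\to\infty$ through powers of two. An *instance* is a random pair of a block code and a signal, whose distribution is known to the algorithm. A *black-box* algorithm sees the code only through $n^{O(1)}$ calls. Each call returns, for a chosen block and input, a draw from the soft encoder or a nearest codeword.

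An instance is *$(r,D)$-regular* if, with probability tending to one, it satisfies (A1)–(A3) with $\delta^2=nD$, $K=O(\log^2n)$ and $\gamma=O(n^{-1}\log n)$. On such instances, for fixed $\epsilon$ and $m/n$, Theorem 1 applies to the black-box version of soft C-GD with vanishing failure probability.

**Theorem 2.** *Let the basis be the one-dimensional DCT or the Walsh–Hadamard basis. Fix $r,\epsilon>0$ and $\rho,\alpha\in(0,1)$ with $\alpha\rho<1-2^{-2r}$. There is an $(r,1-\alpha+\epsilon)$-regular instance on which every black-box algorithm with at most $\rho n$ adaptive measurements has $\|\hat x-x\|_2^2\ge(1-\rho-\epsilon)n$ with probability tending to one.*

The ratio of the squared error to $\delta^2$ is thus essentially at least $(1-\rho)/(1-\alpha)$. Let $r,\rho\to0$ with $d/m=2r\ln2/\rho$ fixed. Then $\alpha$ can approach $\min\{1,d/m\}$. Hence, in this limit, the factor $m/(m-d)$ is optimal for every $m>d$, and no finite factor is possible for $m\le d$. The same threshold appears in iterative decoding of sparse superposition codes with constant power [18].

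The next result shows that no constant number of measurements per bit suffices if any one of three features is removed.

**Theorem 3.** *Let the basis be Walsh–Hadamard. For every $r>0$ there is $c>0$ such that the following holds for every $D>0$. In each case below, there is an instance on which all the stated algorithms with $m\le n/6$ have $\|\hat x-x\|_2^2\ge cn$ with probability at least $1/2$, for all large $n$.*

*(i) The instance is $(r,D)$-regular. The algorithm knows the code but is non-adaptive.*

*(ii) The instance is $(r,D)$-regular except for the bound on $\gamma$. The algorithm knows the code and is adaptive.*

*(iii) The instance is $(r,D)$-regular. The algorithm is adaptive and black-box, and makes only nearest-codeword calls.*

By (iii), the Gaussian guarantee of [1] does not extend to this basis for any efficient black-box use of a nearest-codeword encoder.

## IV. Proofs

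Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes absolute constants. We use two standard facts [21].

- *Hoeffding's lemma.* If $U$ lies in an interval of length $\omega$, then $\ln\mathrm E e^U\le\mathrm EU+\omega^2/8$.
- *The Efron–Stein inequality.* If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\mathrm E(F-F_i)^2$.

### A. Proof of Theorem 1

Rescale so that $s=n$. Then $\eta\le1/n$ and $\|c_j\|^2\le K$. Any two points in the convex hull of the code are within distance $2\sqrt{Kn}$. We may assume $\gamma<T^{-3}$, since otherwise the claim is empty.

Define the potential $\Phi_t=-\ln\pi^t(\tilde x)\ge0$. By (A1) and the Kraft inequality, $\Phi_0\le d/2$. Fix a round, let $\mathrm E_t$ denote expectation given the earlier rounds, and put

$$h=x-x^t,\quad H_t=\|h\|^2+n\sigma^2,\quad e_k=\langle a_k,x-\bar x^t\rangle^2+\sigma^2,\quad E_t=\sum_ke_k.$$

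Clipping does not increase the error in any coefficient, and $\|h\|\le\delta+2\sqrt{Kn}$. Hence $E_t\le H_t\le9Kn$. Also $|y_i-\langle a_{k_i},\bar x^t\rangle|\le3\Lambda_{k_i}$ and $\bar\Lambda^2\le\gamma n$. The second term of $p_k$ therefore gives

$$p_k\ge\frac{\epsilon}{2n},\qquad \xi_i^2\le\frac{36\gamma n^3}{\epsilon^2},\qquad p_{k_i}\xi_i^2\le\frac{18\gamma n^2}{\epsilon},\qquad \frac{e_k}{p_k}\le\frac{18\gamma n^2}{\epsilon}. \tag{3}$$

**Step 1: the expected decrease of the potential.** By (2), $\pi^{t+1}(c)\propto\pi^t(c)\exp(-b\eta\|c-g^t\|^2/2)$. Let

$$G(w)=b\eta\left(\langle g^t-x^t,w\rangle-\tfrac12\|w\|^2\right),\qquad w_j=c_j-P_jx^t.$$

Since $\pi^t$ is a product and the blocks are orthogonal,

$$\Phi_t-\Phi_{t+1}=G(\tilde x-x^t)-\sum_j\ln Z_j,\qquad Z_j=\mathrm E_{\pi^t}e^{G(w_j)}.$$

Because $\mathrm E_tg^t=x$,

$$\mathrm E_tG(\tilde x-x^t)=\frac{b\eta}2\left(\|h\|^2-\|x-\tilde x\|^2\right)\ge\frac{b\eta}2(H_t-s). \tag{4}$$

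Now fix $c_j$. We have $|\langle a_k,w_j\rangle|\le2K/\sqrt n$. By (3), $X_i=\eta\xi_i\langle a_{k_i},w_j\rangle$ satisfies $|X_i|\le12K\sqrt\gamma/\epsilon$, which is at most $\epsilon$ when $C_0$ is large. Thus $e^{X_i}\le1+X_i+(1+\epsilon)X_i^2/2$. The $X_i$ are independent, so $\mathrm E_te^{G(w_j)}\le e^{U_j}$, where

$$U_j=b\eta\langle h,w_j\rangle-\frac{b\eta}2\|w_j\|^2+\frac{(1+\epsilon)b\eta^2}2\sum_k\frac{e_k}{p_k}\langle a_k,w_j\rangle^2.$$

The last sum is at most $8K^2E_t/\epsilon\le72K^3n/\epsilon$. As $c_j$ varies, $U_j$ therefore stays in an interval of length

$$\omega_j=\frac bn\left(2\sqrt K\,\|P_jh\|+2K+\frac{72K^3}\epsilon\right).$$

There are at most $n$ blocks and $b/n\le1/T$. Hence $\sum_j\omega_j^2/8\le CK^6b/(\epsilon^2T)\le\epsilon b/4$. By Jensen's inequality and Hoeffding's lemma,

$$\mathrm E_t\ln Z_j\le\ln\mathrm E_{\pi^t}e^{U_j}\le\mathrm E_{\pi^t}U_j+\omega_j^2/8.$$

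Under $\pi^t$ the $w_j$ are independent and centered. So $\sum_j\mathrm E\langle a_k,w_j\rangle^2=v_k$ and $\sum_j\mathrm E\|w_j\|^2=V$. Summing over $j$ and using (4),

$$\mathrm E_t[\Phi_t-\Phi_{t+1}]\ge\frac b2\left[\eta(H_t-s+V)-(1+\epsilon)\eta^2\sum_k\frac{e_kv_k}{p_k}-\frac\epsilon2\right]. \tag{5}$$

Here the sampling law is used. Since $v_k/p_k\le V/(1-\epsilon)$, the sum in (5) is at most $VH_t/(1-\epsilon)$, however the $e_k$ are distributed. With $W=V+s$ and $\eta=\kappa/W$, the first two terms in the bracket total at least

$$\kappa\left(\frac{H_t-s+V}{W}-\frac{VH_t}{W^2}\right)=\kappa\left(1-\frac s{H_t}+\frac s{H_t}\Big(\frac{H_t}W-1\Big)^2\right)\ge\kappa\Big(1-\frac s{H_t}\Big).$$

(If $H_t=0$, read $s/H_t$ as $+\infty$; the resulting bounds are trivial.) Since $1-2\epsilon\le\kappa\le1$,

$$\mathrm E_t[\Phi_t-\Phi_{t+1}]\ge\frac b2\Big(1-\frac s{H_t}-3\epsilon\Big). \tag{6}$$

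**Step 2: fluctuations.** Let $\pi'$ be the product law obtained in place of $\pi^{t+1}$ when $\xi_i$ is replaced by zero. Let $x'$ be its mean and $\Phi'=-\ln\pi'(\tilde x)$. None of these depends on the $i$th measurement, and

$$\Phi_{t+1}-\Phi'=\ln\mathrm E_{\pi'}e^{\eta\xi_i\langle a_{k_i},c-\tilde x\rangle}=\eta\xi_i\langle a_{k_i},x'-\tilde x\rangle+\vartheta.$$

Hoeffding's lemma in each block, together with $\sum_j\|P_ja_k\|^2=1$, gives $0\le\vartheta\le K\eta^2\xi_i^2/2$.

By (3), the first term has second moment at most $\eta^2\max_k(e_k/p_k)\cdot4Kn\le72K\gamma n/\epsilon$. Moreover $\mathrm E_t\xi_i^2=\sum_ke_k/p_k\le18Kn^2/\epsilon$, so (3) gives $\mathrm E_t\vartheta^2\le162K^3\gamma n/\epsilon^3$. By the Efron–Stein inequality, the conditional variance of $\Phi_{t+1}$ is at most $CK^3\gamma nb/\epsilon^3$.

The martingale sum $\sum_t(\Phi_{t+1}-\mathrm E_t\Phi_{t+1})$ thus has variance at most $CK^3\gamma nm/\epsilon^3$. By Chebyshev's inequality, it is at most $\epsilon m/2$ except with probability $CK^3\gamma n/(\epsilon^5m)$. In that case (6) gives

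$$\frac d2\ge\Phi_0-\Phi_T\ge\frac b2\sum_{t<T}\Big(1-\frac s{H_t}-4\epsilon\Big).$$

Hence some round has $E_t\le H_t\le s/\theta$, where $\theta=1-d/m-4\epsilon$.

**Step 3: selection.** The residual $\hat E_t$ has conditional mean $E_t$. By (3), its conditional variance is at most $18\gamma n^2E_t/(\epsilon b)$. So $|\hat E_t-E_t|\le\epsilon s/2$ in all rounds, except with probability $CKT^2\gamma n/(\epsilon^3m)$. The selected round then satisfies

$$\|\hat x-x\|^2+n\sigma^2\le s/\theta+\epsilon s\le s/(\theta-\epsilon).$$

For large $C_0$, the two failure probabilities sum to at most $T^3\gamma n/m$. ∎

*Estimated moments.* Suppose that the algorithm uses a mean within distance $\sqrt s/T$ of $x^t$, and nonnegative variances within $s/(nT)$ of the $v_k$. Then $g^t$ is still unbiased, and (3), (5) and Steps 2–3 hold with other absolute constants. In (5), replace $H_t$, $V$ and $v_k$ by their versions defined from the estimates. This changes the bracket by at most $CK/(\epsilon T)\le\epsilon/2$, for which (6) leaves room. By Hoeffding's inequality, $n^{O(1)}$ draws per block give this accuracy in all rounds, except with probability $e^{-n}$.

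### B. Proof of Corollary 1

Cut the grid into tiles of side $S$. Describe a tile by the symbols in it and in a surrounding ring of width $\lambda$; these determine its reconstruction. Charge the symbols in the tile their original cost, and each symbol in the ring $\log_2$ of the alphabet size. These costs come from successive conditional probabilities, so the Kraft inequality holds. If a tile codeword has several descriptions, keep the shortest.

The resulting block code contains the codec's reconstruction of $x$, at rate $r+O(1/S)$. It satisfies (A2) with $K$ independent of $n$, and its codebooks have bounded size. Choose $S$ large and $\epsilon$ small, and apply Theorem 1 with $T$ constant and $b=\lfloor\rho n/T\rfloor$. ∎

### C. Proof of Theorem 2

We hide a codeword from all queries; a related device is used for diffusion samplers in [17]. The following lemma uses the method of mixtures, as in [19].

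**Lemma 1.** *Let $\zeta$ be standard Gaussian on the span $\mathcal W$ of some of the $a_k$. An algorithm adaptively reads distinct coefficients of $\zeta$, and may also use data independent of $\zeta$. Let $\Pi$ project onto the vectors read. Let $\mathcal U\subset\mathcal W$ be a fixed subspace of dimension $N$, with projection $P$, and suppose that always $\operatorname{tr}(P\Pi)\le\rho N$, where $\rho\le 1$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that any unit vector $v\in\mathcal U$ determined by the run satisfies*

$$\mathrm P\left(\langle v,\zeta\rangle>(\sqrt\rho+\epsilon)\sqrt N\right)\le2e^{-c_\epsilon N}.$$

*Given the run, the squared error of any estimate of $\zeta$ stochastically dominates a chi-square variable with $\dim\mathcal W-\operatorname{rank}\Pi$ degrees of freedom.*

*Proof.* Given the past, the unread coefficients are always independent standard normals. This proves the last claim.

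Let $M=P\Pi\zeta$ and $S=P\Pi P\preceq I$. For fixed $f\in\mathcal U$, the variable $\exp(\langle f,M\rangle-f^TSf/2)$ is the final value of a martingale with mean one. Averaging over $f\sim\mathcal N(0,\tau P)$ gives

$$1=\mathrm E\,\frac{\exp\left(\frac\tau2M^T(I+\tau S)^{-1}M\right)}{\det(I+\tau S)^{1/2}}\ge\mathrm E\exp\left(\frac{\tau\|M\|^2}{2(1+\tau)}-\frac{\tau\rho N}2\right).$$

So $\|M\|^2\le(1+\tau)(\rho+\tau)N$ except with probability $e^{-\tau^2N/2}$. Given the run, $\langle v,\zeta\rangle$ is $\langle v,M\rangle$ plus a centered normal of variance at most one. Take $\tau$ small. ∎

Use blocks of $L$ consecutive coordinates, where $L\asymp\log^2n$ is a power of two. For the Walsh–Hadamard basis, $\|P_ja_k\|^2=L/n$. For the DCT, summing a geometric series shows that $\|P_ja_k\|^2$ differs from $L/n$ by at most $n^{-1}\min\{L,1/|\sin(\pi k/n)|\}$ at frequency $k$. These differences sum to $O(\log L)$. In both cases, any $\rho n$ measurements have $\operatorname{tr}(P_j\Pi)\le(\rho+o(1))L$.

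Choose $\mu>0$ with $\alpha\rho<\mu^2<1-2^{-2r}$. The unit sphere of $\mathbb R^L$ has a subset of size $(1-\mu^2)^{-L/2}e^{o(L)}$ such that every unit vector has inner product at least $\mu$ with one of its members [20]. For a small $\nu>0$, take $\lceil e^{\nu L}\rceil$ disjoint rotated copies of this set, scaled to radius $\sqrt{\alpha L}$. These *decoys* number fewer than $2^{rL}-1$.

Let $x$ and $\zeta'$ be independent standard Gaussian vectors, and let $x^*=\alpha x+\sqrt{\alpha(1-\alpha)}\,\zeta'$. The codebook $\mathcal C_j$ consists of the decoys and the *planted word* $\sqrt{\alpha L}\,P_jx^*/\|P_jx^*\|$. All lengths equal $rL$, and nearest-codeword ties go to a decoy by a fixed rule.

With probability tending to one, $\|P_jx^*\|^2=(\alpha+o(1))L$ for all $j$, $\|x-x^*\|^2=(1-\alpha+o(1))n$, and every coefficient of $x$ is at most $2\sqrt{\ln n}$ in magnitude. So the instance is regular.

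Consider a modified run, in which the calls are answered from the decoys alone. This run is independent of $\zeta'$, and Lemma 1 applies to it with $\zeta=x$. Since $L/\log n\to\infty$, we can take a union bound over blocks and calls. With probability tending to one, every nonzero query has cosine at most $\sqrt{\alpha\rho}+o(1)<\mu$ with the planted word of its block.

At such a query, at least $e^{\nu L}$ decoys are closer than the planted word. The planted word is then not the nearest codeword, and its weight under the soft encoder is at most $e^{-\nu L}$. This bound on the weight also holds at the zero query. The true and modified runs can therefore be coupled to agree with probability tending to one. The last claim of Lemma 1 gives the error bound. ∎

### D. Proof of Theorem 3

Use blocks of $L$ consecutive coordinates, with $L$ a power of two. Let $h_1,\dots,h_L$ be the orthonormal Walsh basis of $\mathbb R^L$. The $a_k$ fall into $L$ classes of size $n/L$. A vector of class $i$ equals $\pm\sqrt{L/n}\,h_i$ on every block.

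*(i)* Draw $i$ uniformly, and let block $j$ of $x$ be $\sqrt L\,\zeta_jh_i$, with independent standard normal $\zeta_j$. Code each block by $i$ and a finite scalar quantizer for $\zeta_j$ with mean squared error below $D$. The rate is $(\log_2L+O(1))/L\le r$ for a large fixed $L$.

The coefficients of class $i$ are independent $\mathcal N(0,L)$, and all others vanish. So the instance is regular. By Markov's inequality, with probability at least $2/3$ a non-adaptive algorithm reads at most half of class $i$. Its squared error is then at least $(1/2-o(1))n$ with probability tending to one.

*(ii)* Let $x=\sqrt n\,a_k$ with $k$ uniform. This is a codeword of the code $\{\pm\sqrt Lh_i\}$, whose rate $(1+\log_2L)/L$ is at most $r$ for a large fixed $L$. Fix the algorithm's randomness, and consider its run when all answers are zero. This is the true run for at least $n-m$ values of $k$. Its output has squared distance less than $n/2$ from at most one of the vectors $\sqrt n\,a_k$.

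*(iii)* Fix a power of two $J\ge3/r$. Take $L\asymp\log^2n$ and $N=L/J$. Group the classes into $J$ *bands* of $N$ classes each. Let $\zeta$ be standard Gaussian, let $\zeta^{(i)}$ be its projection on band $i$, and put $x=\sum_{i=1}^J4^{-i}\zeta^{(i)}$.

Within a block, band $i$ is an $N$-dimensional space. Let $\psi_i$ be the part of $\zeta^{(i)}$ in that block, rescaled to norm $\sqrt N$. Let $\mathcal N_i$ be a fixed $1/2$-net of the unit sphere of this space, with at most $5^N$ points, scaled by $\sqrt N$. Define $F_{J+1}=\{0\}$ and

$$F_i=\left(4^{-i}\psi_i+F_{i+1}\right)\ \cup\ 4^{-i}\mathcal N_i\ \cup\ 2F_{i+1}.$$

The block codebook is $F_1$, with equal lengths and lexicographic tie-breaking. It has at most $2^J(5^N+1)$ words, so its rate is at most $r$ for large $n$. It contains $\sum_i4^{-i}\psi_i$, which gives total squared distortion $o(n)$. By induction, every word of $F_{i+1}$ has norm at most $4^{-i}\sqrt N/2$. The instance is therefore regular.

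Let $u_i$ be the part of a query $u$ in band $i$. We claim that if

$$\langle u,\psi_i\rangle\le\tfrac7{16}\sqrt N\,\|u_i\|, \tag{7}$$

then no word involving $\psi_i$ is nearest to $u$.

Such a word has the form $w=p+a(4^{-i}\psi_i+f)$. Here $p$ lies in the earlier bands, $a\ge1$, $f\in F_{i+1}$ and $p+aF_i\subset F_1$. Choose $\phi\in\mathcal N_i$ with $\langle u,\phi\rangle\ge\frac78\sqrt N\|u_i\|$. Both $w'=p+a4^{-i}\phi$ and $w''=p+2af$ are codewords, and

$$\|u-w\|^2-\frac{\|u-w'\|^2+\|u-w''\|^2}2=a4^{-i}\langle u,\phi-2\psi_i\rangle+a^2\Big(\frac{16^{-i}N}2-\|f\|^2\Big)>0.$$

This proves the claim.

For each $i$, consider a modified run. All words involving $\psi_i$ are removed, and the run stops before reading more than one sixth of band $i$. Lemma 1 applies to $\zeta^{(i)}$ with $\rho=1/6$. Since $\sqrt{1/6}<7/16$, all queries satisfy (7) with probability tending to one. The true run then agrees with the modified run until the latter stops.

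With probability tending to one, this agreement holds for all $J$ bands at once. By Lemma 1, we may also assume that each modified run that finishes has squared error at least $(5/6-o(1))16^{-i}n/J$ in its band. The true run reads at most one sixth of some band, so it coincides with that band's modified run. Its squared error is therefore at least $16^{-J}n/(2J)$ for large $n$. ∎
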